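\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathpazo,mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\pinf}{+\infty}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gr}{gra}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title{\textsf{On the series form of Carlier's inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carlier bounded the gap in the Fenchel--Young inequality from below by a
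squared norm. Using cyclic monotonicity and Fitzpatrick functions of all
orders, Bauschke, Singh, and Wang improved this bound to an infinite series
of squared norms.

We prove the series bound directly from the definition of the Fenchel
conjugate: each step of the underlying recursion lowers the gap by at least
the corresponding term of the series. We also give short proofs of the
accompanying results on monotone operators, duality, and asymptotic
behaviour. Finally, we show that the series tends to the gap itself when
its parameters are equal and tend to infinity.
\end{abstract}

{\small
\noindent\textbf{2020 Mathematics Subject Classification:}
Primary 26B25, 47H05; Secondary 90C25.

\noindent\textbf{Keywords:}
Carlier's inequality, Fenchel--Young inequality, Fitzpatrick function,
proximal point algorithm, resolvent.
}

\section{Introduction}

In all that follows,
\begin{equation}
\text{$X$ is a real Hilbert space,}
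\end{equation}
whose inner product and norm are written $\scal{\cdot}{\cdot}$ and
$\|\cdot\|$,
\begin{equation}
f\colon X\to\left]-\infty,\pinf\right]
\;\;\text{is a proper lower semicontinuous convex function,}
\end{equation}
and
\begin{equation}
A\colon X\rightrightarrows X\;\;\text{is maximally monotone.}
\end{equation}
The conjugate $f^*(x^*):=\sup_{y\in X}(\scal{y}{x^*}-f(y))$ gives rise to
the \emph{Fenchel--Young gap}
\begin{equation}
G_f(x,x^*):=f(x)+f^*(x^*)-\scal{x}{x^*}\in[0,\pinf].
\end{equation}
Carlier \cite[Lemma~1.1]{Carlier} showed that, for every $\gamma>0$,
\begin{equation}
\label{e:Carlier}
G_f(x,x^*)\geq\frac{\|x-\prox_{\gamma f}(x+\gamma x^*)\|^2}{\gamma}.
\end{equation}
Bauschke, Singh, and Wang \cite[Corollary~7.4]{BSW} then found that the
right side is only the first term of an infinite series that still lies
below $G_f(x,x^*)$. Their proof passes through the Fitzpatrick functions of
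order $n$, an identity for cyclic sums, and results from \cite{BBBRW} on the
limit as $n\to\infty$. One-step bounds such as \eqref{e:Carlier} have since
been extended to Banach spaces \cite{BM,CM,Yang}, but we know of no other
proof of the series bound.

\emph{Our goal is to obtain the series bound, with no additional
hypotheses, by telescoping a single inequality (Theorem~\ref{t:main}).}
That inequality is a classical descent estimate for the proximal point
algorithm. Our contribution is to observe that it applies here; see
Remark~\ref{r:credit}.

Section~\ref{s:res} recalls two textbook facts, and Section~\ref{s:main}
proves the series bound from the first of them. The later sections are not
needed for that proof. Sections~\ref{s:fitz} and~\ref{s:dual} give short
proofs of the other principal results of \cite{BSW}: the operator version,
duality, and the asymptotic behaviour. Section~\ref{s:sharp} shows that the
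series bound is sharp at every point.

For notation not explained here, see \cite{BC}. Results in \cite{BSW} and
\cite{CM} are numbered as in the arXiv preprints.

\section{Proximal mappings and resolvents}
\label{s:res}

The point $\prox_{\gamma f}(z)$ is the unique minimizer of
$\gamma f+\tfrac12\|\cdot-z\|^2$. We need its optimality condition.

\begin{fact} (See \cite[Proposition~16.44]{BC}.)
\label{f:prox}
Let $z,a\in X$ and $\gamma>0$. Then $a=\prox_{\gamma f}(z)$ if and only if
$(z-a)/\gamma\in\partial f(a)$.
\end{fact}

The counterpart for the resolvent $J_{\gamma A}:=(\Id+\gamma A)^{-1}$ is
used only in Sections~\ref{s:fitz} and~\ref{s:dual}.

\begin{fact} \textbf{(Minty)} (See \cite[Chapter~23]{BC}.)
\label{f:res}
Let $\gamma>0$. Then $J_{\gamma A}$ is single-valued, defined on all of $X$,
and nonexpansive. Moreover, $a=J_{\gamma A}(z)$ if and only if
$(z-a)/\gamma\in Aa$.
\end{fact}

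\section{The series lower bound}
\label{s:main}

Here is \cite[Corollary~7.4]{BSW}, with its new proof.

\begin{theorem} \textbf{(Bauschke--Singh--Wang)}
\label{t:main}
Let $x,x^*\in X$, and let $(\gamma_k)_{k\geq1}$ be positive real numbers.
Put $a_0^*:=x^*$ and, for $k\geq1$,
\begin{equation}
\label{e:seq}
a_k:=\prox_{\gamma_kf}(x+\gamma_ka_{k-1}^*)
\quad\text{and}\quad
a_k^*:=a_{k-1}^*+\frac{x-a_k}{\gamma_k}.
\end{equation}
Then
\begin{equation}
\label{e:main}
G_f(x,x^*)\geq\sum_{k=1}^\infty\frac{\|x-a_k\|^2}{\gamma_k}.
\end{equation}
\end{theorem}
\begin{proof}
By Fact~\ref{f:prox}, $a_k^*\in\partial f(a_k)$; in other words, the
supremum defining $f^*(a_k^*)$ is attained at $a_k$. Testing the supremum
defining $f^*(a_{k-1}^*)$ at the same point gives
\begin{equation}
\label{e:test}
f^*(a_{k-1}^*)\geq\scal{a_k}{a_{k-1}^*}-f(a_k)
=f^*(a_k^*)+\scal{a_k}{a_{k-1}^*-a_k^*}.
\end{equation}
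Add $f(x)-\scal{x}{a_{k-1}^*}$ to both sides and use \eqref{e:seq}:
\begin{equation}
\label{e:descent}
G_f(x,a_{k-1}^*)\geq G_f(x,a_k^*)+\scal{a_k-x}{a_{k-1}^*-a_k^*}
=G_f(x,a_k^*)+\frac{\|x-a_k\|^2}{\gamma_k}.
\end{equation}
Since $G_f\geq0$, applying \eqref{e:descent} for $k=1,\dots,n$ in turn shows
that $G_f(x,x^*)$ is at least the $n$th partial sum of the series, for
every $n$.
\end{proof}

Only finite quantities were subtracted, so the proof also covers the case
$G_f(x,x^*)=\pinf$.

\begin{remark} \textbf{(comparison with the original proof)}
The argument in \cite{BSW} has three stages. A cyclic sum is rearranged by
induction (Lemma~7.2 there). This yields a lower bound for the Fitzpatrick
function $F_{\partial f,n}$ (Theorem~7.3 there). Lastly, the maximal cyclic
monotonicity of $\partial f$ and \cite[Remark~2.10 and Theorem~3.5]{BBBRW}
are invoked to see that $F_{\partial f,n}$ increases to $f\oplus f^*$. One
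could shorten the last stage, since only the easier half
$F_{\partial f,n}\leq f\oplus f^*$ matters, but the cyclic sum would still
have to be formed, bounded, and rearranged. Following the numbers
$G_f(x,a_k^*)$ removes all three stages. Carlier's inequality
\eqref{e:Carlier} is not used either; it is the case $n=1$ of the proof.
\end{remark}

\begin{remark} \textbf{(where the argument comes from)}
\label{r:credit}
\leavevmode
\begin{enumerate}[(i),nosep]
\item The recursion \eqref{e:seq} is the method of multipliers for
minimizing $f(a)$ subject to $a=x$. As Rockafellar \cite{Rock} showed for
convex programs, that method is the proximal point algorithm on the dual
problem. Here this reads $a_k^*=\prox_{h/\gamma_k}(a_{k-1}^*)$, where
$h:=f^*-\scal{x}{\cdot}$, and \eqref{e:descent} is the standard descent
estimate for $h$. See \cite{BL,Guler} for the classical analysis of this
algorithm.
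\item The slack in \eqref{e:test} is exactly $G_f(a_k,a_{k-1}^*)$. Hence,
for every $n\geq1$,
\begin{equation}
\label{e:exact}
G_f(x,x^*)=\sum_{k=1}^n\frac{\|x-a_k\|^2}{\gamma_k}
+\sum_{k=1}^nG_f(a_k,a_{k-1}^*)+G_f(x,a_n^*).
\end{equation}
The case $n=1$ is implicit in the known proofs of \eqref{e:Carlier}; see
\cite[Section~1]{Carlier}, \cite[Theorem~4.3]{BSW}, and
\cite[Remark~4.3]{CM}. Those proofs discard both gaps on the right side.
We keep the last one, because the same estimate can be applied to it again.
\end{enumerate}
\end{remark}

\section{Fitzpatrick functions}
\label{s:fitz}

The operator version \cite[Theorem~7.3]{BSW} is no longer needed for
Theorem~\ref{t:main}, but it has a short proof too: summation by parts
replaces the induction. For $n\geq2$, the \emph{Fitzpatrick function of
order $n$} (see \cite{BBBRW}) is
\begin{equation}
\label{e:FAn}
F_{A,n}(x,x^*):=\scal{x}{x^*}
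+\sup\sum_{k=0}^{n-1}\scal{b_{k+1}-b_k}{b_k^*},
\end{equation}
where $b_0:=b_n:=x$ and $b_0^*:=x^*$, and the supremum is taken over
$(b_1,b_1^*),\dots,(b_{n-1},b_{n-1}^*)\in\gr A$.

\begin{theorem} \textbf{(Bauschke--Singh--Wang)}
Let $x,x^*\in X$ and $n\geq2$. For every choice of the pairs $(b_k,b_k^*)$
above,
\begin{equation}
\label{e:op1}
F_{A,n}(x,x^*)-\scal{x}{x^*}
\geq\sum_{k=1}^{n-1}\scal{b_k-x}{b_{k-1}^*-b_k^*}.
\end{equation}
In particular, let $\gamma_1,\dots,\gamma_{n-1}>0$ and $a_0^*:=x^*$, and
define $(a_k,a_k^*)$ by \eqref{e:seq} with $J_{\gamma_kA}$ in place of
$\prox_{\gamma_kf}$. Then
\begin{equation}
\label{e:op2}
F_{A,n}(x,x^*)-\scal{x}{x^*}
\geq\sum_{k=1}^{n-1}\frac{\|x-a_k\|^2}{\gamma_k}.
\end{equation}
\end{theorem}
\begin{proof}
Write $b_{k+1}-b_k=(b_{k+1}-x)-(b_k-x)$. Since $b_0=b_n=x$, the sum in
\eqref{e:FAn} equals
\begin{equation}
\sum_{k=1}^{n}\scal{b_k-x}{b_{k-1}^*}-\sum_{k=0}^{n-1}\scal{b_k-x}{b_k^*}
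=\sum_{k=1}^{n-1}\scal{b_k-x}{b_{k-1}^*-b_k^*}.
\end{equation}
This proves \eqref{e:op1}. For $1\leq k\leq n-1$, we have
$(a_k,a_k^*)\in\gr A$ by Fact~\ref{f:res}, and
$a_{k-1}^*-a_k^*=(a_k-x)/\gamma_k$. Substituting these pairs gives
\eqref{e:op2}.
\end{proof}

\section{Duality and asymptotic behaviour}
\label{s:dual}

Fix $x,x^*\in X$. For $\gamma>0$, the \emph{Carlier bound} is
\begin{equation}
\label{e:C}
C_{A,\gamma}(x,x^*):=\frac{\|x-a\|^2}{\gamma},
\quad\text{where}\quad a:=J_{\gamma A}(x+\gamma x^*).
\end{equation}
We now recover Theorem~4.5, Theorem~5.1, and Corollary~5.2 of \cite{BSW}.
The limits follow from explicit bounds, without the convergence theorem for
Yosida approximations used there. We write $d_S$ for the distance to a
set $S$.

\begin{theorem} \textbf{(duality)}
\label{t:dual}
For every $\gamma>0$, we have
$C_{A,\gamma}(x,x^*)=C_{A^{-1},\gamma^{-1}}(x^*,x)$.
\end{theorem}
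\begin{proof}
Take $a$ from \eqref{e:C} and put $a^*:=x^*+(x-a)/\gamma$. Then
$a\in A^{-1}a^*$ by Fact~\ref{f:res}, and
$a^*+\gamma^{-1}a=x^*+\gamma^{-1}x$. Thus
$a^*=J_{\gamma^{-1}A^{-1}}(x^*+\gamma^{-1}x)$, and so
$C_{A^{-1},\gamma^{-1}}(x^*,x)=\gamma\|x^*-a^*\|^2=\|x-a\|^2/\gamma$.
\end{proof}

\begin{theorem} \textbf{(small parameters)}
\label{t:asy}
For every $\gamma>0$,
\begin{equation}
C_{A,\gamma}(x,x^*)\geq\frac{d_{\dom A}^2(x)}{\gamma}
\quad\text{and}\quad
(\forall y^*\in Ax)\;\;C_{A,\gamma}(x,x^*)\leq\gamma\|x^*-y^*\|^2.
\end{equation}
Hence, as $\gamma\to0^+$, the Carlier bound tends to $\pinf$ if
$x\notin\overline{\dom A}$, and to $0$ if $x\in\dom A$.
\end{theorem}
\begin{proof}
The point $a$ in \eqref{e:C} lies in $\dom A$, which gives the first
inequality. If $y^*\in Ax$, then $x=J_{\gamma A}(x+\gamma y^*)$, so
$\|x-a\|\leq\gamma\|x^*-y^*\|$ by nonexpansiveness.
\end{proof}

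\begin{corollary} \textbf{(large parameters)}
As $\gamma\to\pinf$, the Carlier bound tends to $\pinf$ if
$x^*\notin\overline{\ran A}$, and to $0$ if $x^*\in\ran A$.
\end{corollary}
\begin{proof}
As in \cite{BSW}, use Theorem~\ref{t:dual} and then Theorem~\ref{t:asy} for
the maximally monotone operator $A^{-1}$, whose domain is $\ran A$.
\end{proof}

\section{Sharpness}
\label{s:sharp}

In \eqref{e:test}, we used $a_k$ to test $f^*(a_{k-1}^*)$. Using it to test
$f^*(a_{k+1}^*)$ leads to a converse of Theorem~\ref{t:main}, which we have
not seen stated elsewhere. It is a discrete analogue of the energy identity
for gradient flows (see \cite{Brezis}).

\begin{proposition}
\label{p:sharp}
Let $x,x^*\in X$. For $\gamma>0$, run \eqref{e:seq} with
$\gamma_k\equiv\gamma$, and let $S_\gamma\in[0,\pinf]$ be the sum of the
series in \eqref{e:main}. Then
\begin{equation}
\label{e:sandwich}
G_f(x,a_1^*)\leq S_\gamma\leq G_f(x,x^*)
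\end{equation}
and
\begin{equation}
\label{e:limit}
\lim_{\gamma\to\pinf}S_\gamma=G_f(x,x^*).
\end{equation}
\end{proposition}
\begin{proof}
The right inequality in \eqref{e:sandwich} is Theorem~\ref{t:main}. For the
left one, we may assume that $S_\gamma<\pinf$, so that $a_k\to x$. For
$k\geq1$, consider the real number
\begin{equation}
\ell_k:=\scal{x}{a_k^*}-f^*(a_k^*)=f(a_k)+\scal{x-a_k}{a_k^*}.
\end{equation}
As in \eqref{e:test}, we have
$f^*(a_{k+1}^*)\geq f^*(a_k^*)+\scal{a_k}{a_{k+1}^*-a_k^*}$. Thus
\begin{equation}
\ell_{k+1}-\ell_k\leq\frac{\scal{x-a_k}{x-a_{k+1}}}{\gamma}
\leq\frac{\|x-a_k\|^2+\|x-a_{k+1}\|^2}{2\gamma},
\end{equation}
and summing gives $\ell_k\leq\ell_1+S_\gamma$ for every $k\geq1$. On the
other hand,
\begin{equation}
\ell_k-f(a_k)=\gamma\scal{a_k^*-a_{k-1}^*}{a_k^*}
\geq\frac{\gamma}{2}\big(\|a_k^*\|^2-\|a_{k-1}^*\|^2\big).
\end{equation}
The partial sums of $\sum_k(\ell_k-f(a_k))$ are therefore at least
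$-\gamma\|x^*\|^2/2$, which forces $\limsup_k(\ell_k-f(a_k))\geq0$. Since
$f$ is lower semicontinuous, it follows that
\begin{equation}
f(x)\leq\liminf_{k\to\infty}f(a_k)\leq\ell_1+S_\gamma.
\end{equation}
As $G_f(x,a_1^*)=f(x)-\ell_1$, this proves \eqref{e:sandwich}.

For \eqref{e:limit}, it remains to show that
$G_f(x,x^*)\leq L:=\liminf_{\gamma\to\pinf}S_\gamma$, and we may assume that
$L<\pinf$. Let $\gamma\to\pinf$ along a sequence for which $S_\gamma\to L$.
The first term of $S_\gamma$ equals $\gamma\|a_1^*-x^*\|^2$, so the
corresponding points $a_1^*$ converge to $x^*$. Now \eqref{e:sandwich} and
the lower semicontinuity of $G_f(x,\cdot)$ give $G_f(x,x^*)\leq L$.
\end{proof}

The first term of the series cannot recover the gap in general, whichever
parameter is chosen.

\begin{example} \textbf{(energy)} (See also
\cite[Examples~6.2 and~7.7]{BSW}.)
Let $f=\tfrac12\|\cdot\|^2$ and $\gamma_k\equiv\gamma$. Then
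$G_f(x,x^*)=\tfrac12\|x-x^*\|^2$, while \eqref{e:seq} gives $a_k^*=a_k$ and
$x-a_k=\gamma^k(1+\gamma)^{-k}(x-x^*)$ for $k\geq1$. Hence
\begin{equation}
C_{\partial f,\gamma}(x,x^*)=\frac{\gamma}{(1+\gamma)^2}\|x-x^*\|^2
\quad\text{and}\quad
S_\gamma=\frac{\gamma}{1+2\gamma}\|x-x^*\|^2.
\end{equation}
The Carlier bound never exceeds half of the gap, whereas $S_\gamma$ tends
to the whole gap, in agreement with Proposition~\ref{p:sharp}.
\end{example}

\end{document}
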